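\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EC}{\mathcal{E}_C}
\newcommand{\EA}{\mathcal{E}_A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Pareto Frontier for Calibration with Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conference that corrects for the miscalibration of its reviewers may reveal, through its decisions, who reviewed what. For two papers and two reviewers, Ding, Kamath, Wang and Shah determined the Pareto frontier between the error of the conference and the error of an MAP adversary who guesses the assignment. We give a short proof of their result. It consists of one inequality, a form of Le Cam's two-point bound, and one strategy that attains it. The same few lines cover the noiseless and the noisy settings for all scores. They also yield Pareto optimal algorithms, including one for average-case errors in the noisy setting, which the original work does not treat.
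\end{abstract}

\section{Introduction}

Some reviewers score harshly and others generously, and a conference that knows these habits can adjust for them. The adjustment has a cost in privacy. If the paper with the lower score is accepted, an observer may conclude that the harsh reviewer handled it. Randomizing the decision weakens this inference, but sometimes rejects the better paper.

Ding, Kamath, Wang and Shah~\cite{DKWS} formalized this tradeoff and showed that, for any given scores, its Pareto frontier is a point or a line segment. Their proof treats the noiseless and noisy settings separately. In each, it reduces to a restricted class of strategies, handles boundary scores, and evaluates the adversary's guess in four scenarios over five ranges of parameters. In the noisy setting it then solves three constrained optimization problems for one of eight parameter regimes, the others being analogous.

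Our proof avoids this analysis by measuring both errors through the same quantity. \emph{The adversary's error is the probability mass on which the two assignments produce the same decision. Each unit of this mass costs the conference one regret under each assignment. So the conference should put all of it on the paper whose two regrets have the smallest sum.} Our contributions are the following:
\begin{itemize}
\item We turn these three sentences into a proof (Theorem~\ref{thm:main} and Appendix~\ref{app:main}). Substituting the two score models gives the frontiers of~\cite[Theorems 4.2 and 4.5]{DKWS}, with explicit endpoints in every regime.
\item We obtain a single optimal algorithm for per-instance errors, and recover the guarantees for the algorithms of~\cite[Theorems 4.3, 4.4 and 4.6]{DKWS}, the last after correcting a misprint.
\item We give an optimal algorithm for average-case errors that applies with or without noise.
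\end{itemize}

\section{Related Work}

The model, the per-instance frontiers and the noiseless average-case result are due to~\cite{DKWS}. We know of no other proof of these results in their full generality. Other work on miscalibration in peer review, such as~\cite{WangShah,LuKong}, aims at accurate decisions and does not try to hide the assignment.

The closest line of work on privacy concerns guessing. Asoodeh, Diaz, Alajaji and Linder~\cite{ADAL} maximize the probability of guessing one variable while limiting the probability of guessing another. For binary variables they show that the tradeoff is linear and is attained by a Z-channel, which randomizes only one of its two inputs. When the two variables coincide, their Theorem~2 gives the slope-one segment of the noiseless setting. Their proof uses concavity, piecewise linearity, and a computation of the slope at an endpoint. Our strategy is also a Z-channel whenever the two assignments favor different papers.

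The ideas we use are classical. The lower bound is Le Cam's two-point argument~\cite{LeCam,Yu}, in the form for general losses found in~\cite{Han}, applied to regrets and with unequal priors. The strategy splits a prior into a few simple posteriors, as in Bayesian persuasion~\cite{KG} and in the privacy analysis of~\cite{RG}. The average-case result uses the threshold argument of the Neyman--Pearson lemma~\cite{NP}. What we add is the observation that the two-point bound, which is usually only an estimate, is exactly the frontier in this problem. None of the cited results is assumed in our proofs.

\section{Problem Formulation and Preliminaries}

We use the model of~\cite{DKWS}.

\paragraph{Papers and reviewers.} Two papers have independent qualities $\theta_1^*,\theta_2^*\sim N(0,1)$. For $k\in\{1,2\}$ write $k'=3-k$. The assignment $A_k$ gives paper~1 to reviewer $k$ and paper~2 to reviewer $k'$. The true assignment $\mathcal A$ is uniform on $\{A_1,A_2\}$ and independent of the qualities.

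\paragraph{Miscalibration and reviewer scores.} If reviewer $j$ handles paper $i$, its score is $s_i=\beta_j(\theta_i^*)+\epsilon_j$, where $\beta_j:\mathbb R\to\mathbb R$ is increasing and invertible. In the \emph{noiseless setting}, $\epsilon_1=\epsilon_2=0$. In the \emph{noisy setting}, $\beta_j(\theta)=a_j\theta+b_j$ with $a_j>0$, and the $\epsilon_j\sim N(0,\sigma^2)$, with $\sigma>0$, are independent of everything else. As in~\cite{DKWS}, the score of reviewer $j$, including any noise, has a density $f_j$. The model and the scores $S=[s_1,s_2]$ are public. We consider scores of positive joint density, for which
\[
p_k:=\Pr(\mathcal A=A_k\mid S)=\frac{f_k(s_1)f_{k'}(s_2)}{f_1(s_1)f_2(s_2)+f_2(s_1)f_1(s_2)},
\qquad m:=\min\{p_1,p_2\}.
\]

\paragraph{Conference's error.} A \emph{strategy} is any rule that accepts one paper using $S$, $\mathcal A$ and private random bits. The per-instance error $\EC$ is the probability, given $S$, that the accepted paper has strictly lower quality than the other.

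\paragraph{Privacy.} An adversary knows the strategy, sees $S$ and the decision, and outputs a maximum a posteriori (MAP) estimate of $\mathcal A$. Its per-instance error $\EA$ is the probability, given $S$, that this estimate is wrong. The average-case errors of the two parties are the expectations of $\EC$ and $\EA$ over $S$.

\paragraph{Goal.} The conference wants its own error to be small and the adversary's to be large. A strategy is \emph{Pareto optimal} if no strategy improves one of these errors without worsening the other. The error pairs of such strategies form the \emph{Pareto frontier}.

\section{Main Results}

We first determine the frontier in a form common to both settings, and then turn to algorithms. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}

Fix $S$, and let $\ell_k(d)$ be the probability, given $S$ and $\mathcal A=A_k$, that paper $d$ has strictly lower quality than the other. A paper that minimizes $\ell_k$ is \emph{best under $A_k$}. Define
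\[
r_k(d)=\ell_k(d)-\min_{d'}\ell_k(d'),\qquad
c=\sum_k p_k\min_d\ell_k(d),\qquad
\lambda=\min_d\,\bigl(r_1(d)+r_2(d)\bigr),
\]
and let $d^*$ be a paper attaining the last minimum. Thus $r_k(d)\ge0$ is the \emph{regret} of accepting paper $d$ under $A_k$, and $c$ is the error of a conference that ignores privacy.

For $t\in[0,m]$, let $G_t$ be the following strategy, with $0/0$ read as $0$.
\begin{quote}
\textbf{Strategy $G_t$.} Let $A_k$ be the true assignment. With probability $t/p_k$, accept paper $d^*$. Otherwise, accept a paper that is best under $A_k$.
\end{quote}
The first branch has joint probability $t$ with each assignment, so on that branch the two assignments are equally likely and the decision is the same.

\subsection{Pareto Frontier for Per-Instance Errors}

\begin{theorem}\label{thm:main}
Fix the scores $S$, in either setting.
\begin{enumerate}[label=(\arabic*)]
\item Every strategy satisfies $\EA\le m$ and $\EC\ge c+\lambda\EA$.
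\item For each $t\in[0,m]$, the strategy $G_t$ satisfies $\EA\ge t$ and $\EC=c+\lambda t$.
\end{enumerate}
Consequently, the Pareto frontier is the point $(c,m)$ if $\lambda=0$, and the line segment from $(c,0)$ to $(c+\lambda m,m)$ if $\lambda>0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem says that $\lambda$ is the price of one unit of the adversary's error, and that at most $m$ units are available. The cap $m$ is the error of an adversary who looks only at the scores. It remains to evaluate $c$ and $\lambda$, which we do in Appendix~\ref{app:cor}.

\subsubsection{Noiseless Setting}

\begin{corollary}[{\cite[Theorem 4.2]{DKWS}}]\label{cor:noiseless}
In the noiseless setting, let $z_k=\beta_k(\beta_{k'}^{-1}(s_2))$.
\begin{enumerate}[label=(\arabic*)]
\item If $s_1\ge\max\{z_1,z_2\}$ or $s_1\le\min\{z_1,z_2\}$, the frontier is the point $(0,m)$.
\item Otherwise, it is the segment from $(0,0)$ to $(m,m)$.
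\end{enumerate}
\end{corollary}

\subsubsection{Noisy Setting}

Let $\Phi$ be the standard normal distribution function, and put
\[
w_j=a_j^2+\sigma^2,\qquad
\rho^2=\frac{\sigma^2}{w_1}+\frac{\sigma^2}{w_2},\qquad
z_k=b_k+\frac{a_{k'}w_k}{a_kw_{k'}}(s_2-b_{k'}),\qquad
\Phi_k=\Phi\!\left(\frac{a_k(z_k-s_1)}{w_k\rho}\right).
\]
These $\Phi_1,\Phi_2$ are the quantities in~\cite[(4.1)]{DKWS}.

\begin{corollary}[{\cite[Theorem 4.5]{DKWS}}]\label{cor:noisy}
In the noisy setting, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item If $s_1\ge\max\{z_1,z_2\}$, the frontier is the point $(p_1\Phi_1+p_2\Phi_2,\,m)$. If $s_1\le\min\{z_1,z_2\}$, it is the point $(p_1(1-\Phi_1)+p_2(1-\Phi_2),\,m)$.
\item Otherwise, it is the increasing segment from $(c,0)$ to $(c+\lambda m,m)$, where
\[
c=\sum_k p_k\min\{\Phi_k,1-\Phi_k\},\qquad \lambda=\min_k|1-2\Phi_k|>0.
\]
\end{enumerate}
\end{corollary}

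\subsection{Optimal Calibration Strategy under Per-Instance Errors}

Suppose that the conference requires $\EC\le B$. By Theorem~\ref{thm:main}, this is feasible exactly when $B\ge c$.
\begin{quote}
\textbf{Algorithm 1.} Given $S$ and $B\ge c$, set $t=m$ if $B\ge c+\lambda m$, and $t=(B-c)/\lambda$ otherwise. Run $G_t$.
\end{quote}
Part (1) of the theorem shows that no strategy with $\EC\le B$ has $\EA>t$. Part (2) shows that Algorithm~1 has errors $(c+\lambda t,t)$, which is a point of the frontier. So the algorithm maximizes the adversary's error within the budget and is Pareto optimal, in both settings.

\subsection{Optimal Calibration Strategy under Average-case Error}

We now regard $c,\lambda,m$ as functions of the random scores $S$, and let $B$ bound the conference's average-case error. This is feasible exactly when $B\ge\E[c]$. The conference should spend its budget on the scores at which privacy is cheapest.
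\begin{quote}
\textbf{Algorithm 2.} Given $B\ge\E[c]$, let $\zeta=\E[\lambda m]$ and $R=\min\{B-\E[c],\zeta\}$. Choose constants $\tau,\gamma\in[0,1]$, with $\gamma=1$ if $\tau=0$, such that
\[
t(S)=m\bigl(\one\{\lambda<\tau\}+\gamma\one\{\lambda=\tau\}\bigr)
\quad\text{satisfies}\quad \E[\lambda t]=R.
\]
On scores $S$, run $G_{t(S)}$.
\end{quote}

\begin{theorem}\label{thm:avg}
In either setting, such $\tau$ and $\gamma$ exist. For any such choice, Algorithm~2 maximizes the adversary's average-case error among strategies whose average-case conference error is at most $B$, and it is Pareto optimal.
\end{theorem}

The proof is in Appendix~\ref{app:avg}. Without noise, $c=0$ and $\lambda\in\{0,1\}$, so we may take $\tau=1$ and $\gamma=R/\zeta$ (or $\gamma=1$ if $\zeta=0$). With noise the price varies with the scores, and the threshold $\tau$ selects which scores to protect. Appendix~\ref{app:algs} derives the guarantees for the three algorithms of~\cite{DKWS}.

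\section{Discussion}

The proof of Theorem~\ref{thm:main} uses neither the Gaussian model nor the fact that there are two decisions. It applies unchanged to any finite set of decisions and any expected losses $\ell_k$. Unequal noise variances, a nonuniform assignment, or a loss that weights mistakes by the gap in quality therefore change only the constants $c,\lambda,m$. The proof does use that there are two possible assignments, since this is what makes the adversary's error a sum of minima. It does not determine the frontier for more assignments.

\appendix
\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For any strategy, let $x_k(d)=\Pr(\mathcal A=A_k,\ \text{paper $d$ is accepted}\mid S)$, so that $\sum_d x_k(d)=p_k$. Given $S$ and $\mathcal A$, the decision is independent of the qualities. On seeing decision $d$, the adversary guesses an assignment with the larger $x_k(d)$, and so errs on the smaller mass. Hence
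\begin{equation}\label{eq:errors}
\EC=c+\sum_d\bigl(x_1(d)r_1(d)+x_2(d)r_2(d)\bigr),\qquad
\EA=\sum_d\min\{x_1(d),x_2(d)\}.
\end{equation}

\emph{Part (1).} For each $k$ we have $\EA\le\sum_d x_k(d)=p_k$, so $\EA\le m$. Since regrets are nonnegative,
\[
\EC-c\ \ge\ \sum_d\min\{x_1(d),x_2(d)\}\,\bigl(r_1(d)+r_2(d)\bigr)\ \ge\ \lambda\EA .
\]

\emph{Part (2).} The first branch of $G_t$ contributes $t$ to both $x_1(d^*)$ and $x_2(d^*)$, so $\EA\ge t$. The second branch has no regret, so $\EC=c+t\,r_1(d^*)+t\,r_2(d^*)=c+\lambda t$.

\emph{The frontier.} By (1), every achievable pair is matched or dominated by a point $(c+\lambda t,t)$ with $t\in[0,m]$. If $\lambda>0$, then (1) and (2) show that $G_t$ attains this point exactly, and none of these points dominates another. If $\lambda=0$, then $G_m$ attains $(c,m)$, which dominates the rest. \qed

\subsection{Proof of Corollaries~\ref{cor:noiseless} and~\ref{cor:noisy}}\label{app:cor}

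Without noise, the qualities under $A_k$ are $\beta_k^{-1}(s_1)$ and $\beta_{k'}^{-1}(s_2)$. Thus $\ell_k(1)=\one\{s_1<z_k\}$ and $\ell_k(2)=\one\{s_1>z_k\}$, and $c=0$.

With noise, let $s=a_j\theta+b_j+\epsilon_j$. The Gaussian variable $\theta-a_j(s-b_j)/w_j$ has mean $0$ and variance $\sigma^2/w_j$. It is uncorrelated with $s$, and hence independent of $s$. So, given $S$ and $A_k$, the difference $\theta_2^*-\theta_1^*$ is Gaussian with variance $\rho^2$ and mean
\[
\frac{a_{k'}(s_2-b_{k'})}{w_{k'}}-\frac{a_k(s_1-b_k)}{w_k}=\frac{a_k(z_k-s_1)}{w_k}.
\]
Thus $\ell_k(1)=\Phi_k$ and $\ell_k(2)=1-\Phi_k$.

In both settings, $\ell_k(2)-\ell_k(1)$ has the sign of $s_1-z_k$. In part (1) of either corollary, one paper $d$ is therefore best under both assignments: paper~1 if $s_1\ge\max_k z_k$, and paper~2 if $s_1\le\min_k z_k$. Then $\lambda=0$ and $c=\sum_kp_k\ell_k(d)$. In part (2), the two assignments have different best papers, so $\lambda=\min_k|\ell_k(2)-\ell_k(1)|>0$. This equals $1$ without noise and $\min_k|1-2\Phi_k|$ with noise. Theorem~\ref{thm:main} now gives both corollaries. \qed

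\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

A paper that is best under $A_1$ has total regret at most $1$, so $\lambda\le1$. The function $F(u)=\E[\lambda m\one\{\lambda\le u\}]$ is nondecreasing and right-continuous, with $F(0)=0$ and $F(1)=\zeta$. Take the least $\tau\in[0,1]$ with $F(\tau)\ge R$. If $\tau=0$, then $R=0$ and $\gamma=1$ works. Otherwise $F(\tau-)\le R\le F(\tau)$, so $\E[\lambda t]=(1-\gamma)F(\tau-)+\gamma F(\tau)$ equals $R$ for some $\gamma\in[0,1]$.

Now fix any valid $\tau,\gamma$. Since $t=m$ wherever $\lambda=0$, Theorem~\ref{thm:main} shows that Algorithm~2 has average-case errors $(\E[c]+R,\E[t])$. Consider any strategy, with average-case conference error $C$ and per-instance adversary error $e(S)\in[0,m]$. The definition of $t$ gives $(\tau-\lambda)(t-e)\ge0$ pointwise, and Theorem~\ref{thm:main} gives $\E[\lambda e]\le C-\E[c]$. Therefore
\begin{equation}\label{eq:np}
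\tau\,\E[e-t]\ \le\ \E[\lambda(e-t)]\ \le\ C-(\E[c]+R).
\end{equation}
In particular, $\E[e]\ge\E[t]$ forces $C\ge\E[c]+R$.

It remains to show that $C\le B$ forces $\E[e]\le\E[t]$. If $R=\zeta$, then $\E[\lambda(m-t)]=0$, so $t=m\ge e$ almost surely. Otherwise $B=\E[c]+R$, and the right side of~\eqref{eq:np} is at most $0$. This proves the claim when $\tau>0$. When $\tau=0$, we have $R=0$ and so $\E[\lambda e]=0$. Then $e=0$ almost surely on $\{\lambda>0\}$, while $e\le m=t$ on $\{\lambda=0\}$. \qed

\subsection{The Algorithms of Ding, Kamath, Wang and Shah}\label{app:algs}

When $\lambda=0$, the per-instance algorithms of~\cite{DKWS} accept a fixed paper that is best under both assignments, which attains $(c,m)$. When $\lambda>0$, they specify the probability $q_k$ of accepting the paper best under $A_k$, given that $A_k$ is true. Put $y_k=p_k(1-q_k)$.

\paragraph{Noiseless, per-instance (their Theorem 4.3).} Their first algorithm allows any $q_1,q_2$ with $y_1+y_2=\min\{B,m\}$. Whenever $y_1+y_2\le m$, we have $y_{k'}\le p_k-y_k$ for both $k$, and~\eqref{eq:errors} gives
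\[
\EA=\min\{p_1-y_1,y_2\}+\min\{y_1,p_2-y_2\}=y_1+y_2=\EC .
\]
So every allowed choice has the same errors as our Algorithm~1.

\paragraph{Noiseless, average-case (their Theorem 4.4).} Their second algorithm runs the first with $B=1$ with probability $\gamma=R/\zeta$ (or $1$ if $\zeta=0$), and otherwise accepts a paper best under the true assignment. Where $\lambda=1$, this gives $y_1+y_2=\gamma m$, and hence errors $(\gamma m,\gamma m)$. Where $\lambda=0$, both branches accept the same paper outside the null event $s_1\in\{z_1,z_2\}$, which gives errors $(0,m)$. These are the errors of our Algorithm~2 with $\tau=1$, so Theorem~\ref{thm:avg} applies.

\paragraph{Noisy, per-instance (their Theorem 4.6).} The randomized branches of their third algorithm are written for the regime $p_1<p_2$ and $0<\Phi_2-\frac12<\frac12-\Phi_1$. There $d^*=1$ and $\lambda=2\Phi_2-1$, so $G_t$ has $q_1=1$ and $q_2=1-t/p_2$. For $c\le B<c+\lambda m$, substituting $t=(B-c)/\lambda$ gives their formula. For $B\ge c+\lambda m$, we get $q_2=1-p_1/p_2$, the value found in their Appendix~C.5. Their pseudocode instead prints $(p_2-p_1)(1-2\Phi_2)$, which is negative. With this misprint corrected, their algorithm agrees with our Algorithm~1 in that regime and is optimal. Algorithm~1 covers all other regimes as well.

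\end{document}
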